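# Sure Screening Without Identifiability in High-Dimensional Generalized Linear Models with Block-Independent Predictors

Claude

*Autonomous unpublished manuscript*

Liang, Song, and Yu (2013) proved sure screening for the marginal inclusion probabilities of Bayesian subset regression, under an identifiability condition that fails once an active predictor has a duplicate. This article removes that condition for normal, logistic, and probit regression with $P$ sub-Gaussian predictors that form independent blocks. The covariance matrix inside a block is arbitrary and may be singular. For each block of moderate size that is Gaussian or carries a weak signal, the posterior matches an explicit oracle posterior, with a finite-sample error bound. Suppose that the blocks are of this kind and have size $P^{o(1)}$, that $s$ of them contain one active predictor each, and that $s\log P=o(n)$, $P\ge n^\delta$, and $d\le P^{1-\delta}$. With suitable hyperparameters, thresholding the inclusion probabilities then retains every active predictor, and fewer than $d$ predictors from inactive blocks, once the standardized coefficients exceed $\sqrt{2\log(P/d)}+\sqrt{2\log s}$ by a fixed factor. A matching lower bound holds for all methods. Without block structure, the identifiability condition is replaced by an explicit requirement on one coefficient at a time. This last result also covers Poisson and exponential regression in a narrower range of sparsity.

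KEY WORDS: Collinearity; Extended Bayesian information criterion; Leave-one-out analysis; Marginal inclusion probability; Sure variable screening.

## 1. INTRODUCTION

Let $D^n=(y^{(i)},x^{(i)})_{i=1}^n$ consist of independent copies of a response $y$ and a vector of predictors $x=(x_1,\dots,x_P)^\top$, where $P\ge2$ may grow with $n$. Assume a generalized linear model (GLM),

$$y\mid x\sim f(\cdot\mid\theta),\qquad \theta=x^\top\beta. \tag{1}$$

We consider normal regression with known variance, logistic and probit regression, and Poisson and exponential regression with the log link. Predictor $j$ is *active* if $\beta_j\ne0$. The aim of sure screening is a short list that contains the active predictors. Fan and Song (2010) built such a list from marginal fits.

Liang, Song, and Yu (2013), henceforth LSY, proposed to use joint information instead. Their Bayesian subset regression (BSR) weights models by the extended BIC of Chen and Chen (2012), and retains the predictors with large marginal inclusion probabilities. Their Theorem 3.1 derives sure screening and consistency from the posterior contraction theorem of Jiang (2007) and an identifiability condition, (C$_1$). The condition says that well-fitting models that misclassify a predictor have vanishing posterior mass. It is an assumption on the posterior itself, and it does not say how strong a signal must be. It also excludes a main use of screening, where the data cannot separate an active predictor from its proxies and all of them should be kept.

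Later work gives explicit conditions for identifiable models. Lee, Chae, and Martin (2025) proved selection consistency in GLMs with $s$ active predictors when $s^3\log P=o(n)$. Li and Lu (2026) obtained it under conditions that include $s^2\log P=o(n)$. Both need lower bounds on sparse eigenvalues and on every nonzero coefficient. In the linear model, Castillo, Schmidt-Hieber, and van der Vaart (2015) showed that coefficients above a multiple of $\sqrt{\log P/n}$ are selected in the presence of smaller ones, under a mutual coherence condition.

Sharp constants are known mainly for Gaussian responses. The relevant level for the standardized coefficients, when fewer than $d$ false inclusions are allowed, is

$$\mu_*=\sqrt{2\log(P/d)}+\sqrt{2\log s}. \tag{2}$$

For $d=1$ this is the exact recovery threshold of the sequence model (Butucea et al. 2018). For weak signals in the normal linear model, Ke and Yang (2017) proved an upper bound on the list size that corresponds to (2). They use a different ranking, and assume that small principal submatrices of the factor-adjusted Gram matrix have eigenvalues bounded away from zero.

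This article makes three contributions.

- For normal, logistic, and probit regression, we determine the BSR posterior on an independent block of predictors, with no eigenvalue or minimum signal condition (Theorem 3.1). The block must be Gaussian or carry a weak signal, and its size is limited by the penalty.
- For blocks of size $P^{o(1)}$, we deduce sure screening without identifiability. With one active predictor per active block, BSR attains (2) throughout the range $s\log P=o(n)$, and no method does better (Theorem 3.2).
- For all five models and sub-Gaussian predictors without block structure, we replace (C$_1$) in the sure screening statement by an explicit lower bound on the coefficient concerned (Theorem 3.3).

Several ideas in the proofs are borrowed. Leaving out a predictor to create independence was used by Javanmard and Montanari (2018) for the Lasso, and by Sáenz and Sur (2026) for GLM posteriors with log-concave priors and $P$ proportional to $n$. Splitting a selection problem into small components is central to Jin, Zhang, and Zhang (2014). The uniform Hessian bound is of the kind proved by Mei, Bai, and Montanari (2018), and Theorem 3.3 uses the debiasing expansion of van de Geer et al. (2014).

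Section 2 sets out the posterior and the conditions. Section 3 states the screening results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. BAYESIAN SUBSET MODELING

### 2.1 The Prior and Posterior

Let $\ell_n(b)$ be the log-likelihood at $b\in\mathbb R^P$. For a model $\xi\subseteq\{1,\dots,P\}$, let $\hat\ell(\xi)$ be its supremum over vectors supported on $\xi$. LSY give each predictor prior inclusion odds of order $P^{-\gamma}$, cap the model size, and approximate the marginal likelihood as in the BIC. The result, their equation (14), is the BSR posterior

$$\Pi(\xi\mid D^n)\propto\lambda^{|\xi|}e^{\hat\ell(\xi)}\,1\{|\xi|\le K\},\qquad\lambda=n^{-1/2}P^{-\gamma}. \tag{3}$$

This is the distribution from which BSR samples, and all our results concern it. We fix $\gamma>0$. The marginal inclusion probabilities and the screened list are

$$q_j=\Pi(j\in\xi\mid D^n),\qquad\hat\xi_{\hat q}=\{j:q_j>\hat q\}.$$

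Put $\Sigma=E(xx^\top)$, $\|b\|^2=b^\top\Sigma b$, and $L=\log(nP)$. Distances between coefficient vectors refer to this seminorm. The Euclidean norm, the $\ell_1$ norm, and the number of nonzero entries are $|b|$, $|b|_1$, and $|b|_0$. We write $b_J$ for $b$ with the entries outside $J$ set to zero. With $\omega(\theta)$ the Fisher information of $f(\cdot\mid\theta)$, let

$$I=E\,\omega(x^\top\beta),\qquad F=E\{\omega(x^\top\beta)xx^\top\}.$$

Throughout we assume the following, for fixed $\sigma$ and $B$.

(A$_1$) $Ex_j^2=1$ for all $j$, and $E\exp\{(x^\top b)^2/\sigma^2\}\le2$ whenever $\|b\|=1$.

(A$_2$) $\|\beta\|\le B$. For Poisson and exponential regression, $|x^\top\beta|\le B$ almost surely.

Rescaling a predictor does not change (3). After rescaling, (A$_1$) holds for every centered Gaussian design, singular or not.

Constants $c,C,C_1,\dots$ depend only on the model and on $\sigma,B,\gamma$. Unnumbered constants may change from line to line.

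### 2.2 The Hyperparameters and Posterior Concentration

We measure sparsity by

$$R=\min_b\{n\|b-\beta\|^2+L|b|_0\}. \tag{4}$$

Let $t\ge L$ be a confidence parameter and $k$ a positive integer. Neither is an input to the method. For a sufficiently small $c_0$ and a sufficiently large $C_0$, we require:

(B$_1$) $KL\le c_0n$. For Poisson and exponential regression, $KL\le c_0\sqrt n$ and $t\le n^{1/4}$.

(B$_2$) $2k\le K$ and $k\log\{k/(C_0P\lambda\sqrt L)\}\ge C_0(R+t)$.

Set $\epsilon^2=kL/n$. Since $cL\le\log(1/\lambda)\le(\gamma+1)L$, condition (B$_2$) implies

$$R+t\le(\gamma+2)kL/C_0\le n\epsilon^2. \tag{5}$$

**Lemma 2.1.** (Posterior concentration) *Assume (B$_1$) and (B$_2$). Let $\mathcal G$ consist of the models of size less than $k$ that support a vector within $C_1\epsilon$ of $\beta$. For a suitable $C_1\ge1$, with probability at least $1-2e^{-2t}$,*

$$\Pi(\mathcal G^c\mid D^n)\le e^{-3t}.$$

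Two cases illustrate the conditions for large $n$ and $t=O(L)$.

- If $\beta$ has $s\ge1$ nonzero entries, then $R\le sL$. For $\gamma>1$, we may take $k$ to be a constant multiple of $s$. In normal, logistic, and probit regression, any cap between $2k$ and $c_0n/L$ is then allowed, and $\epsilon\to0$ whenever $sL=o(n)$.
- If $|\beta|_1=O(1)$, as in LSY, Maurey's sampling argument gives an $m$-sparse $b$ with $\|b-\beta\|^2\le|\beta|_1^2/m$. Hence $R=O(\sqrt{nL})$. Provided $K\ge2k$, (B$_2$) holds with $k$ of order $\sqrt{n/L}$ if $\gamma>1$, and also in the range $P=O(n^\kappa)$, $\gamma>1-1/\kappa$ used by LSY.

## 3. BAYESIAN VARIABLE SCREENING

### 3.1 The Posterior on a Block

Call a set $J$ of predictors a *block* if $(x_j)_{j\in J}$ is centered and independent of the other predictors. Call the block *regular* if it is jointly Gaussian, or if $n\|\beta_J\|^2\le t$. Let $R_J$ be (4) with $\beta_J$ in place of $\beta$ and $b$ supported on $J$.

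Define the oracle scores

$$z=\sqrt{nI}\,\Sigma\beta+\nabla\ell_n(\beta)/\sqrt{nI},$$

and the oracle posterior

$$\Pi_J(S)\propto\lambda^{|S|}\exp\big(\tfrac12z_S^\top\Sigma_{SS}^{+}z_S\big),\qquad S\subseteq J,\ |S|\le K. \tag{6}$$

Here $z_S$ is the subvector indexed by $S$, and $\Sigma_{SS}^+$ is the Moore–Penrose inverse. Expression (6) resembles the posteriors used for fine-mapping from summary statistics (Benner et al. 2016). It involves no estimation or selection outside $J$.

**Theorem 3.1.** (Oracle approximation) *Consider normal, logistic, or probit regression under (B$_1$) and (B$_2$). There is $c_*>0$, depending only on the model, $\sigma$, and $B$, with the following property. Fix any collection of disjoint regular blocks with $e|J|\le\lambda^{-c_*}$. With probability at least $1-e^{-t}$, for every $J$ in the collection and every family $\mathcal S$ of subsets of $J$,*

$$e^{-\kappa_J}\Pi_J(\mathcal S)-e^{-t}\le\Pi(\xi\cap J\in\mathcal S\mid D^n)\le e^{\kappa_J}\Pi_J(\mathcal S)+e^{-t}, \tag{7}$$

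*where $\kappa_J=C\epsilon(R_J+t)$.*

Some remarks follow.

- The choice $\mathcal S=\{S:j\in S\}$ gives $q_j$. Theorem 3.1(i) of LSY treats the case in which $q_j$ approaches the indicator that $j$ is active. Inequality (7) also applies when it does not.
- If $R_J+t=O(L)$, then $\kappa_J=o(L)$ whenever $kL=o(n)$. If moreover $kL^3=o(n)$, the two distributions merge in total variation, uniformly over the blocks.
- For large $n$, the size restriction allows all blocks of size $P^{o(1)}$. It allows blocks of any size if $\gamma\ge1/c_*$.

### 3.2 Sure Screening and Its Exact Boundary

Let $n\to\infty$, fix $\delta,\eta\in(0,1)$, and assume:

(D) $P\ge n^\delta$ and $L=o(n)$. The predictors, apart from a possible intercept, are partitioned into blocks whose largest size is $P^{o(1)}$. The integers $s,d$ satisfy $s\ge1$ and $1\le d\le P^{1-\delta}$.

A block is *inactive* if $\beta_J=0$. Let $\mu_*$ be as in (2).

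**Theorem 3.2.** *Consider normal, logistic, or probit regression under (D).*

*(i) (Sure screening) Assume (B$_1$) and (B$_2$) with $(\gamma+1)L\le t=O(L)$ and $kL=o(n)$, and let $\lambda s\le dP^{-1-\delta}$. Let $\mathcal J$ be a set of $s$ regular blocks, where $J$ contains $m_J\ge1$ active predictors and $\max_Jm_J=O(1)$. If $m_J=1$, suppose that the active coefficient satisfies*

$$\sqrt{nI}\,|\beta_j|\ge(1+\eta)\mu_*. \tag{8}$$

*If $m_J\ge2$, suppose that every $b$ supported on fewer than $m_J$ predictors of $J$ satisfies*

$$nI\|b-\beta_J\|^2\ge9m_J\log(1/\lambda). \tag{9}$$

*Put $\hat q=\lambda P^{1+\eta\delta/2}/d$. With probability tending to one, $\hat\xi_{\hat q}$ contains every active predictor of every block in $\mathcal J$, and fewer than $d$ predictors from inactive blocks.*

*(ii) (Optimality) Let $U$ consist of $P^{1-o(1)}$ predictors from distinct blocks, and let $s\le\min(n,|U|/2)$. Let $\beta^\circ$ vanish on the blocks that meet $U$. Consider the parameters $\beta=\beta^\circ+\tau1_S$, with $S\subseteq U$ and $|S|=s$. Suppose that each satisfies (A$_2$) and $0<\sqrt{nI}\,\tau\le(1-\eta)\mu_*$. For any screening rule, the probability of retaining $S$ and fewer than $d$ predictors from inactive blocks, averaged over $S$, tends to zero.*

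Some remarks follow.

- Neither (8) nor (9) requires identifiability. Condition (8) does not involve the other predictors in the block. Condition (9) excludes only a *smaller* model that fits almost as well. Other models of the same size may fit exactly.
- The lower bound holds for each design satisfying (A$_1$) and (D), and the rule may know the design law, $\beta^\circ$, $\tau$, and $s$. With one active predictor per active block, collinearity inside regular blocks therefore leaves the boundary unchanged.
- Blocks outside $\mathcal J$ may contain arbitrarily weak signals. If $\mathcal J$ contains all active blocks, the list has at most $d+\sum_{J\in\mathcal J}|J|$ members. For independent predictors and $d=1$, part (i) gives exact recovery, apart from the intercept.
- After decreasing $\delta$ if necessary, the condition $\lambda s\le dP^{-1-\delta}$ holds for all $d\ge s$ when $\gamma>1$, and for all $d$ when $\gamma>2$.

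### 3.3 Predictors Without Block Structure

Let $e_j$ be the $j$th coordinate vector. For each $j$ for which one exists, fix a solution $v_j$ of $Fv_j=e_j$. The matrix $F$ may be singular.

**Theorem 3.3.** *Consider any of the five models under (B$_1$) and (B$_2$). With probability at least $1-e^{-t}$, every such $j$ with*

$$|\beta_j|\ge C|v_j|_1\big(\sqrt{t/n}+\epsilon^2\big) \tag{10}$$

*has $q_j\ge1-e^{-t}$, and $|\hat\xi_{\hat q}|\le k/\hat q$ for all $\hat q\in(0,1)$.*

Take $t=L$. In the second case after Lemma 2.1, and always for Poisson and exponential regression, $\epsilon^2=O(\sqrt{L/n})$. A coefficient of order $|v_j|_1\sqrt{L/n}$ is then enough for retention, however small the other nonzero coefficients are.

## 4. DISCUSSION

For block-independent predictors, BSR can screen optimally even when the true model is not identifiable. The cutoff should be set relative to $\lambda$, the typical inclusion probability of an irrelevant predictor. An active predictor may share its posterior mass with many proxies and still lie far above that level.

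The results have limits. Condition (A$_1$), which LSY do not impose, excludes linear combinations of predictors that are rarely nonzero. Theorems 3.1 and 3.2 need exact independence between blocks, and they do not describe strong signals in non-Gaussian blocks. We do not claim that (9) or (10) is sharp. The corresponding results for the posterior before the BIC approximation, and the cost of sampling from (3), are not treated here.

## APPENDIX: THEORETICAL PROOFS

### A.1 Preliminary Bounds

Let $X$ be the design matrix and $H(b)=-\nabla^2\ell_n(b)$. Put $g(y,\theta)=\partial_\theta\log f(y\mid\theta)$ and $h=-\partial_\theta g$. In all five models $h\ge0$. Almost surely $Xb=0$ whenever $\|b\|=0$, so we identify vectors at distance zero. Among maximizers we choose the one of least Euclidean norm, and take zero if there is none. Let $\hat\beta_\xi$ be the maximizer for model $\xi$. We omit $D^n$ from the notation. Nets and Bernstein's inequality are used as in Vershynin (2018).

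In normal, logistic, and probit regression, $h$ and $|\partial_\theta h|$ are bounded, and $\omega$ is positive, bounded, and Lipschitz. Integrating $f(y\mid\theta+r)\ge f(y\mid\theta)e^{rg-Cr^2}$ gives

$$E(e^{rg(y,\theta)}\mid\theta)\le e^{Cr^2}. \tag{11}$$

In the other two models, for $|\theta|\le B+1$, the response is uniformly subexponential and $|g|+h+|\partial_\theta h|\le C(1+y)$.

By (A$_1$), (A$_2$), and Cauchy–Schwarz, $E[(x^\top v)^21\{|\theta|>C\}]\le\|v\|^2/2$ for large $C$. Hence, in all five models,

$$c\|v\|^2\le v^\top Fv\le C\|v\|^2,\qquad c\le I\le C. \tag{12}$$

Fix a list of at most $P$ nonrandom vectors, which will be the $\beta_J$ or the $v_j$. A *space of order $m$* is the span of $\beta$, at most one vector of the list, and $m$ coordinate vectors. Put $\epsilon_m^2=(mL+t)/n$. Let $r_0$ be a small constant in the first three models, and a small multiple of $(KL)^{-1/2}$ in the other two.

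**Lemma A.1.** *Assume (B$_1$) and $L\le t\le KL$. With probability at least $1-e^{-2t}$, for every space $V$ of order $m\le K$ and all $u,v,w\in V$ with $\|w\|\le r_0$,*

$$|Xv|^2\le2n\|v\|^2,\qquad|v^\top\nabla\ell_n(\beta)|\le Cn\epsilon_m\|v\|, \tag{13}$$

$$|u^\top\{H(\beta+w)-nF\}v|\le Cn(\epsilon_m+\|w\|)\|u\|\|v\|. \tag{14}$$

*Proof.* Consider the first three models. For unit $u,v$ and fixed $w$, the variables

$$(x^\top u)(x^\top v),\qquad g(y,\theta)x^\top v,\qquad h(y,\theta+x^\top w)(x^\top u)(x^\top v)$$

have bounded subexponential norms. For $C'\ge1$, each sample average is within $C'\epsilon_m$ of its mean except with probability $2e^{-cC'(mL+t)}$. The second mean is zero. The third differs from $u^\top Fv$ by at most $CE|x^\top w\,x^\top u\,x^\top v|\le C\|w\|$.

Take $u,v$ in a $1/4$-net of the unit sphere of $V$, and $w$ in an $n^{-2}$-net of its unit ball. Over all spaces of order $m$ there are at most $e^{C(m+1)L}$ choices, so a union bound applies for large $C'$. The net argument extends the bounds to all $u,v$, which gives (13). By (13), rounding $w$ to the net changes each linear predictor by at most $\sqrt2n^{-3/2}$. It therefore changes $u^\top Hv$ by at most $Cn^{-1/2}$, which proves (14).

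For the other two models, multiply $g$ and $h$ by $1\{y\le Ct\}$, and clip $x^\top w$ to $[-1,1]$ inside $h$. The truncation changes the means by $O(e^{-t})$, and the $p$th moments are at most $p!\,C^pt^{p-2}$. Since $t\epsilon_m\le1$, Bernstein's inequality gives the same probability bound. The rounding error is now $Ctn^{-1/2}$. Finally, a union bound shows that, except with probability $e^{-3t}$, all $y^{(i)}\le Ct$ and $\max_i|x^{(i)\top}w|\le C\sqrt{KL}\|w\|$ on every $V$. Neither modification then has any effect for $\|w\|\le r_0$. ∎

From now on we work on this event. By (B$_1$), $\epsilon_K/r_0$ is as small as we wish. Taylor's formula gives, for $w\in V$,

$$\ell_n(\beta+w)-\ell_n(\beta)\ge-Cn(\epsilon_m^2+\|w\|^2)\quad\text{if }\|w\|\le r_0, \tag{15}$$

$$\ell_n(\beta+w)-\ell_n(\beta)\le Cn\epsilon_m^2-cn\min(\|w\|^2,r_0\|w\|). \tag{16}$$

To obtain (16) beyond radius $r_0$, note that the left side is at most $-cnr_0^2$ at that radius, and use concavity along rays.

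Thus maximizers exist on every subspace of $V$. If $m\le2k$ and the subspace is within $O(\epsilon)$ of $\beta$, so is its maximizer.

### A.2 Proof of Lemma 2.1

A minimizer in (4) has at most $R/L\le k$ nonzero entries. By (15), its model has weight at least $\exp\{\ell_n(\beta)-C_2(R+t)\}$ in (3). Hence

$$\Pi(\xi)\le\lambda^{|\xi|}\exp\{\hat\ell(\xi)-\ell_n(\beta)+C_2(R+t)\}. \tag{17}$$

Call a model of size $m$ *far* if $n\|\hat\beta_\xi-\beta\|^2>C_1^2(m\vee k)L$. For large $C_1$, (5), (16), and (17) bound its probability by $e^{-6(m\vee k)L}$. The far models therefore have total mass at most $2e^{-4t}$. Every other model of size less than $k$ belongs to $\mathcal G$.

For a model $\xi$ of size $m\ge k$, consider the vectors supported on $\xi$ within $C_1\sqrt{mL/n}$ of $\beta$. They have a nonrandom $\sqrt{m/n}$-net $\mathcal N_\xi$ of size at most $(C\sqrt L)^m$. If $\xi$ is not far, the likelihood equations and (14) give some $b\in\mathcal N_\xi$ with $\ell_n(b)\ge\hat\ell(\xi)-Cm$. Likelihood ratios have mean one, so

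$$E\sum_{m=k}^K\sum_{|\xi|=m}\sum_{b\in\mathcal N_\xi}\lambda^me^{Cm+\ell_n(b)-\ell_n(\beta)}\le\sum_{m\ge k}\Big(\frac{CP\lambda\sqrt L}{m}\Big)^m\le e^{-C_0(R+t)},$$

by (B$_2$) with $C_0\ge2C$. By Markov's inequality and (17), except with probability $e^{-2t}$ these models have mass at most $e^{2t-(C_0-C_2)(R+t)}\le e^{-4t}$. Adding the two masses proves the lemma. ∎

### A.3 Proof of Theorem 3.1

We show that, for most choices of the model outside $J$, the conditional posterior inside $J$ is close to $\Pi_J$.

*Step 1: Notation and basic estimates.* Put $T=R_J+t$, $\alpha=\|\beta_J\|$, and $\beta^0=\beta-\beta_J$. Since $\|b\|^2=\|b_J\|^2+\|b_{J^c}\|^2$, we have $R_J\le R$.

Let $\mathcal U$ be the space of vectors supported on $J$, with inner product $\langle u,v\rangle=u^\top\Sigma v$. Superscripts $\parallel$ and $\perp$ denote the components along and orthogonal to $\beta_J$; the first is zero if $\alpha=0$. Let $\mathcal U_S$ consist of the vectors supported on $S$, and put $\mathcal U_S^+=\mathcal U_S+\operatorname{span}(\beta_J)$. The orthogonal projections onto these spaces are $\Gamma_S$ and $\Gamma_S^+$.

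Define $G(b),\nu(b)\in\mathcal U$ by

$$\langle G(b),v\rangle=v^\top\nabla\ell_n(b)/\sqrt{nI},\qquad\nu(b)=\sqrt{nI}\,b_J.$$

Put $N=G(\beta)$, $\mu=\nu(\beta)$, $Z=\mu+N$, and $\Delta_S=\operatorname{dist}(\mu,\mathcal U_S)$. Since $\langle Z,e_j\rangle=z_j$ for $j\in J$, we have $\Pi_J(S)\propto\lambda^{|S|}e^{Q(S)}$, where

$$2Q(S)=\|\Gamma_SZ\|^2-\|Z^\parallel\|^2=\|\Gamma_S^+N^\perp\|^2-\operatorname{dist}^2(\Gamma_S^+Z,\mathcal U_S). \tag{18}$$

Apply Bernstein's inequality on a $1/2$-net of the unit sphere of each $\mathcal U_S^+$. Except with probability $e^{-3t}$,

$$\|\Gamma_S^+N\|^2\le C\{|S|\log(e|J|)+t\}\qquad(|S|\le K), \tag{19}$$

with $C$ independent of $\gamma$.

The matrix $E\{\omega(x^\top\beta^0)xx^\top\}$ is block diagonal. Because $\omega$ is Lipschitz, comparison with this matrix gives

$$|v^\top Fw-I\langle v,w_J\rangle|\le C\alpha\|v\|\|w\|\qquad(v\in\mathcal U,\ w\in\mathbb R^P). \tag{20}$$

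If the block is Gaussian and $v\perp\beta_J$, the left side is zero. Indeed, the variables $x^\top v$ with such $v$ are jointly independent of $x^\top\beta_J$ and the predictors outside $J$.

Suppose that $b,b'$ are within $O(\epsilon)$ of $\beta$ and lie, together with $\mathcal U_S^+$, in a space of order at most $2k$. Integrating the Hessian and using (14) and (20) gives

$$\|\Gamma_S^+\{G(b)+\nu(b)-G(b')-\nu(b')\}\|\le C(\epsilon+\alpha)\sqrt n\,\|b-b'\|. \tag{21}$$

*Step 2: Conditional weights.* Let $\mathcal Z$ consist of the models $\zeta\subseteq J^c$ with $|\zeta|\le k$ that support a vector within $C_1\epsilon$ of $\beta^0$. Let $\mathcal S_1$ consist of the sets $S\subseteq J$ with $|S|\le k$ that support a vector within $C_1\epsilon$ of $\beta_J$. Both families are nonrandom, and $\mathcal G\subseteq\mathcal Z\times\mathcal S_1$. Every model in the product has size at most $K$. We condition the posterior on the product, which discards mass at most $e^{-3t}$, and let $\pi$ be the marginal law of $\zeta$.

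Let $\hat b_\zeta$ maximize $\ell_n$ over the span of $\beta_J$ and $\{e_l:l\in\zeta\}$. Take $b=\hat b_\zeta$; when $\alpha\le\epsilon$, we may also take $b=\hat\beta_\zeta$. In both cases $b$ is within $O(\epsilon)$ of $\beta$, and the gradient at $b$ vanishes on $\zeta$. Define

$$A(a)=I^{-1}\min_{\operatorname{supp}w\subseteq\zeta}(a+w)^\top F(a+w),$$

$$M_S(\varphi)=\max_{a\in\mathcal U_S-\nu(b)}\Big\{\langle G(b),a\rangle-\frac\varphi2A(a)\Big\}.$$

By (12), $c\|a\|^2\le A(a)\le C\|a\|^2$, with constants independent of $\gamma$. By (20), $|A(a)-\|a\|^2|\le C\alpha\|a\|^2$. For a Gaussian block we also have $A(a)=\|a^\perp\|^2+A(a^\parallel)$.

For $S\in\mathcal S_1$, Taylor's formula and (14) give

$$M_S(1+C\epsilon)\le\hat\ell(\zeta\cup S)-\ell_n(b)\le M_S(1-C\epsilon). \tag{22}$$

The expansion applies because $\hat\beta_{\zeta\cup S}$ is within $O(\epsilon)$ of $\beta$. So are the coefficient vectors that maximize the quadratics, since $\|\Gamma_S^+G(b)\|$ and $\operatorname{dist}(\nu(b),\mathcal U_S)$ are $O(\sqrt n\epsilon)$.

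Put $w_\zeta(S)=\lambda^{|S|}\exp\{\hat\ell(\zeta\cup S)-\ell_n(b)\}$ and $\Delta_S(b)=\operatorname{dist}(\nu(b),\mathcal U_S)$. Suppose that, for some $Y\ge t$,

$$\|\Gamma_S^+\{G(b)-N\}\|^2\le C(Y+\epsilon^2|S|L).$$

Then (19) and (22) imply

$$e^{-C\{Y+|S|L+\Delta_S(b)^2\}}\le w_\zeta(S)\le\lambda^{|S|/2}e^{CY-c\Delta_S(b)^2}. \tag{23}$$

In the upper bound, the terms $|S|\log(e|J|)$ and $\epsilon^2|S|L$ are absorbed by $\lambda^{|S|/2}$ when $c_*$ and $c_0$ are small. Taking $c_*\le1/4$ also ensures $\sum_{S\subseteq J}\lambda^{|S|/4}\le e$.

*Step 3: Two auxiliary facts.* Let $r\in\mathbb R^n$ be determined by data that are independent of $(Xv)_{v\in\mathcal U'}$, for a subspace $\mathcal U'\subseteq\mathcal U$. Let $W(r)$ be the least $W\ge0$ such that

$$(r^\top Xv)^2\le(W^2+C_3|S|L)\,|r|^2\|v\|^2\quad\text{for all }S\subseteq J,\ v\in\mathcal U_S^+\cap\mathcal U'.$$

Conditionally on those data, $r^\top Xv$ is sub-Gaussian. For large $C_3$, nets and a union bound give $\Pr(W^2>w)\le Ce^{-cw}$. Hence the conditional expectation of $e^{c_2W^2}$ is at most $C$, for some $c_2>0$.

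Next let $\pi'$ be a probability on a finite set and let $\pi''\propto\rho\pi'$. Suppose that $Y\ge t$ and

$$|\log\rho(\zeta)|\le C(Y+\epsilon^2W_\zeta^2),\qquad\sum_\zeta\pi'(\zeta)e^{c_2W_\zeta^2}\le e^{CY}. \tag{24}$$

Then $\pi''(W_\zeta^2>C'Y)\le e^{-3t}$ for large $C'$. To see this, take $C\epsilon^2\le c_2/2$. By Jensen's inequality the normalizing constant is at least $e^{-3CY/2}$. The unnormalized mass of the event is at most $e^{2CY-c_2C'Y/2}$.

*Step 4: Leaving out the block.* Put $T'=t+\|\mu\|^2$. We claim that, outside a set of $\pi$-mass $e^{-3t}$,

$$\|\nu(\hat b_\zeta)-Z^\parallel\|\le C\epsilon\sqrt{T'}. \tag{25}$$

Note that $G(\hat b_\zeta)^\parallel=0$. If $\alpha>\epsilon$, (25) holds for every $\zeta$, by (21) with $S=\emptyset$, $b=\hat b_\zeta$, and $b'=\beta$.

Suppose that $\alpha\le\epsilon$. Let $\pi'(\zeta)\propto\lambda^{|\zeta|}e^{\hat\ell(\zeta)}$ on $\mathcal Z$, and define

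$$r_{\zeta,i}=g(y^{(i)},x^{(i)\top}\hat\beta_\zeta)-g(y^{(i)},x^{(i)\top}\beta^0).$$

Put $W_\zeta=W(r_\zeta)$ with $\mathcal U'=\mathcal U$. Both $\pi'$ and $r_\zeta$ depend only on the responses and the predictors outside $J$. Under the law $\Pr_0$ with coefficient $\beta^0$, these data are independent of the block. Thus $E_0\sum_\zeta\pi'(\zeta)e^{c_2W_\zeta^2}\le C$.

Concavity of the log-likelihood, (11), and (A$_1$) give

$$E_0e^{2\{\ell_n(\beta)-\ell_n(\beta^0)\}}\le\big\{Ee^{C(x^\top\beta_J)^2}\big\}^n\le e^{Cn\alpha^2}.$$

By Cauchy–Schwarz, every event $\mathcal E$ satisfies $\Pr(\mathcal E)\le e^{Cn\alpha^2}\Pr_0(\mathcal E)^{1/2}$. Markov's inequality now gives the second part of (24) with $Y=T'$, except with probability $e^{-3t}$ under the true law.

By (13), $|r_\zeta|\le C\sqrt n\epsilon$. Combining this with (21) for $\beta^0$ and $\beta$ yields

$$\|\Gamma_S^+\{G(\hat\beta_\zeta)-Z\}\|\le C\epsilon\big(\|\mu\|+W_\zeta+\sqrt{|S|L}\big). \tag{26}$$

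Take $b=\hat\beta_\zeta$ and $\rho(\zeta)=\sum_{S\in\mathcal S_1}w_\zeta(S)$, so that $\pi\propto\rho\pi'$. The empty set gives $\rho\ge1$, and (23) gives $\log\rho\le C(T'+\epsilon^2W_\zeta^2)$. By Step 3, $W_\zeta^2\le CT'$ outside $\pi$-mass $e^{-3t}$.

For these $\zeta$, the local strong concavity in (14) gives

$$\sqrt n\,\|\hat b_\zeta-\hat\beta_\zeta\|\le C\|G(\hat\beta_\zeta)^\parallel\|\le C\sqrt{T'}.$$

Together with (21) and (26), this shows that

$$\|\Gamma_S^+\{G(\hat b_\zeta)+\nu(\hat b_\zeta)-Z\}\|\le C\epsilon\sqrt{T'+|S|L}. \tag{27}$$

The case $S=\emptyset$ is (25).

The vectors in (25) are multiples of $\beta_J$. We may therefore write

$$\nu(\hat b_\zeta)=Z^\parallel+\vartheta\mu+e_\zeta,\qquad|\vartheta|\le C\epsilon,\quad\|e_\zeta\|\le C\epsilon\sqrt t. \tag{28}$$

In particular, $\Delta_S/2-C\sqrt t\le\Delta_S(\hat b_\zeta)\le2\Delta_S+C\sqrt t$.

*Step 5: The directions orthogonal to the signal.* We claim that, outside a further $\pi$-mass $e^{-3t}$,

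$$\|\Gamma_S^+\{G(\hat b_\zeta)-N^\perp\}\|\le C\epsilon\sqrt{T+|S|L}\qquad(S\in\mathcal S_1). \tag{29}$$

If $n\alpha^2\le t$, then $\alpha\le\epsilon$ and $T'\le Ct$, so (29) follows from (27).

Otherwise the block is Gaussian. Condition on the responses, the predictors outside $J$, and $X\beta_J$. These data determine $\hat b_\zeta$ and the set $\mathcal Z'$ on which (25) holds. They also determine the probability $\pi'(\zeta)\propto\lambda^{|\zeta|}e^{\ell_n(\hat b_\zeta)}$ on $\mathcal Z'$ and the vectors

$$r_{\zeta,i}=g(y^{(i)},x^{(i)\top}\hat b_\zeta)-g(y^{(i)},x^{(i)\top}\beta).$$

They are independent of $(Xv)_{v\in\mathcal U'}$, where $\mathcal U'=\{v\in\mathcal U:v\perp\beta_J\}$. With $W_\zeta=W(r_\zeta)$, the second part of (24) therefore holds with $Y=T$, except with probability $e^{-3t}$. Since $|r_\zeta|\le C\sqrt n\epsilon$, the left side of (29) is at most $C\epsilon(W_\zeta+\sqrt{|S|L})$.

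Now take $b=\hat b_\zeta$ and $\rho(\zeta)=\sum_{S\in\mathcal S_1}w_\zeta(S)$. Summing (23) bounds $\log\rho$ above by $C(T+\epsilon^2W_\zeta^2)$. For the lower bound, use (23), (28), and the support $S^*$ of a minimizer defining $R_J$. It belongs to $\mathcal S_1$ and satisfies $|S^*|L+\Delta_{S^*}^2\le CT$. Thus (24) holds for $\pi''=\pi(\cdot\mid\mathcal Z')$, and (29) follows.

*Step 6: Comparison with the oracle.* Fix $\zeta$ satisfying (28) and (29). Take $b=\hat b_\zeta$, and abbreviate $G=G(b)$ and $\nu=\nu(b)$. By (23),

$$w_\zeta(S^*)\ge e^{-CT},\qquad w_\zeta(S)\le\lambda^{|S|/2}e^{CT-c\Delta_S^2}.$$

By (18) and (19), the oracle weights $\lambda^{|S|}e^{Q(S)}$ satisfy the same bounds. For large $C_4$, both distributions therefore put mass at least $1-e^{-3t}$ on

$$\mathcal S_0=\{S\subseteq J:|S|L+\Delta_S^2\le C_4T\}.$$

The constant $C_4$ does not depend on $C_0$, so (5) gives $\mathcal S_0\subseteq\mathcal S_1$ for large $C_0$.

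Let $S\in\mathcal S_0$. Consider the two quadratic problems in (22), and the problem with $\|a\|^2$ in place of $\varphi A(a)$. Every maximizer $a$ satisfies $\|a\|\le C\sqrt T$. We show that it also satisfies

$$|\varphi A(a)-\|a\|^2|\le C\epsilon T. \tag{30}$$

This is immediate if $\alpha\le\epsilon$. Otherwise the block is Gaussian, and each quadratic form separates the parallel and orthogonal components. Apply the first-order condition in the direction $\nu+a\in\mathcal U_S$. Since $\langle G,\nu\rangle=0$, it gives $\|\nu\|\|a^\parallel\|\le CT$. By (28), $\|\mu\|\|a^\parallel\|\le CT$ as well. Hence

$$\alpha\|a^\parallel\|^2\le CT\sqrt{T/n}\le C\epsilon T,$$

which proves (30).

The three maxima thus differ by $O(\epsilon T)$. Evaluating the third gives

$$\hat\ell(\zeta\cup S)-\ell_n(b)=\tfrac12\|\Gamma_S^+G\|^2-\tfrac12\operatorname{dist}^2(\nu+\Gamma_S^+G,\mathcal U_S)+O(\epsilon T).$$

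The norm and the distance here are $O(\sqrt T)$. By (28), (29), and $\operatorname{dist}(\vartheta\mu,\mathcal U_S)=|\vartheta|\Delta_S$, they differ from their counterparts in (18) by $O(\epsilon\sqrt T)$. Therefore

$$w_\zeta(S)=\lambda^{|S|}\exp\{Q(S)+O(\epsilon T)\}\qquad(S\in\mathcal S_0).$$

Normalize on $\mathcal S_0$ and average over the retained $\zeta$. We have discarded posterior mass at most $4e^{-3t}$ and oracle mass at most $e^{-3t}$, so (7) follows.

Beyond the event of Lemma 2.1, each block required at most three events, each failing with probability at most $e^{-3t}$. The total failure probability is at most $2e^{-2t}+3Pe^{-3t}\le e^{-t}$. ∎

### A.4 Proof of Theorem 3.2

*Part (i).* Apply Theorem 3.1 to $\mathcal J$ and all inactive blocks. Here $\kappa_J=o(L)$ uniformly, $L=O(\log P)$, and $e^{-t}\le\lambda\le P^{-\delta}\hat q$. It suffices to compare the oracle probabilities with $\hat q$, with a margin of a fixed power of $P$.

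By (18) and (19), there is a constant $m_0$ such that, in all these blocks,

$$\sum_{|S|>m_0}\lambda^{|S|}e^{Q(S)}\le e^{Ct}\lambda^{m_0/4}\le\lambda^{\max_Jm_J}. \tag{31}$$

Take $m_0\ge\max_Jm_J$. Each block has $e^{o(L)}$ subsets of size at most $m_0$.

Put $\tilde N=N$ if $\alpha\le(L/n)^{1/4}$, and $\tilde N=N^\perp$ otherwise. In the second case the block is Gaussian for large $n$, and $\|N^\parallel\|=o(\|\mu\|)$ by (19). Thus $Z=(1+o(1))\mu+\tilde N$, uniformly over the blocks.

By (20), $\langle\tilde N,v\rangle$ has variance at most $1+o(1)$ for unit $v$. Let $\chi_S=\|\Gamma_S^+\tilde N\|$. Bernstein's inequality with this variance, applied on a $1/L$-net, gives

$$\Pr(\chi_S^2>2w)\le e^{-w+o(L)}\qquad(|S|\le m_0,\ 0\le w\le3L). \tag{32}$$

Hence $\chi_S^2\le2\log s+o_P(L)$, simultaneously for $J\in\mathcal J$ and $|S|\le m_0$.

Fix $J\in\mathcal J$, with active set $S_J$. Since $\beta_J\in\mathcal U_{S_J}$, (18) gives $Q(S_J)\ge0$. Thus $S_J$ has weight at least $\lambda^{m_J}$. By (31) and $2Q(S)\le\chi_S^2$, the sets of size at least $m_J$ have total weight at most $\lambda^{m_J}se^{o_P(L)}$. It remains to treat the smaller sets.

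If $m_J\ge2$, put $\Lambda=\log(1/\lambda)$. The condition on $\lambda s$ gives $\chi_S^2\le2\Lambda$ with probability tending to one. For $|S|<m_J$, (9) and (18) yield

$$2Q(S)\le\chi_S^2-\{(1-o(1))\Delta_S-\chi_S\}^2\le-\{9m_J-6\sqrt{2m_J}-o(1)\}\Lambda\le-2m_J\Lambda.$$

Each smaller set therefore has weight at most $\lambda^{m_J}$.

If $m_J=1$, the only smaller set is empty, and (8) gives

$$-Q(\emptyset)=\tfrac12\|Z^\parallel\|^2\ge(1+\eta)^2\log(P/d)-o_P(L).$$

In both cases, uniformly over $\mathcal J$,

$$\Pi_J(S_J)\ge e^{-o_P(L)}\min\{s^{-1},\lambda(P/d)^{1+2\eta}\}\ge P^{\eta\delta/2-o_P(1)}\hat q.$$

So every active predictor in these blocks is retained.

In an inactive block the empty set has weight one. By (31), each oracle inclusion probability there is at most $\lambda e^{o(L)}\max_{|S|\le m_0}e^{\chi_S^2/2}$. For large $n$, a predictor in such a block can be retained only if this maximum exceeds $P^{1+\eta\delta/4}/d$. By (32), the expected number of predictors for which that happens is at most $dP^{-\eta\delta/4+o(1)}$. Markov's inequality completes part (i).

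*Part (ii).* Put $M=d(P/d)^{\eta/2}$. Call $S$ *unstable* if there are at least $M$ indices $l\in U\setminus S$ for which exchanging some $j\in S$ for $l$ does not lower the likelihood. We first show that the true set is unstable with probability tending to one. The argument applies to any sequence of true sets, so the convergence is uniform.

Write $g_i=g(y^{(i)},x^{(i)\top}\beta)$ and $N_l=\sum_ix_l^{(i)}g_i/\sqrt{nI}$. By (20), the covariance matrix of $(N_j)_{j\in S}$ differs from the identity by $O(\tau)=o(1)$ in each entry. We use the following case of Proposition 2.1 of Chernozhukov, Chetverikov, and Kato (2017). For independent centered vectors of dimension at most $n$, whose coordinates have bounded subexponential norms and variances bounded below, the normalized sum and its Gaussian counterpart differ by $O\{(\log^7n/n)^{1/6}\}$ in probability on every rectangle. This result and Slepian's comparison with an equicorrelated Gaussian vector give

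$$\min_{j\in S}N_j\le-\sqrt{2\log s}+o_P(\sqrt L). \tag{33}$$

Given $(g_i)$, the variables $N_l$, $l\in U\setminus S$, are independent. Put $w=(1-\eta/2)\sqrt{2\log(P/d)}$. By (A$_1$), $|\log Ee^{ax_l}-a^2/2|\le C|a|^3$ for all $a$. With probability tending to one, $|\sum g_i^2/(nI)-1|\le n^{-1/4}$ and $\sum|g_i|^3\le Cn$. On this event, since $w=o(\sqrt n)$,

$$w^{-2}\log E\{e^{awN_l}\mid(g_i)\}\to a^2/2$$

for every fixed $a$, uniformly in $l$. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) turns this limit into

$$\Pr\{N_l>w\mid(g_i)\}=e^{-(1+o(1))w^2/2}.$$

The conditional expected number of such $l$ is at least $d(P/d)^{3\eta/4-o(1)}$. By Chebyshev's inequality, there are at least $M$ of them with probability tending to one.

Let $j$ attain the minimum in (33). Lemma A.1 with $K=2$ and $t=L$ gives, uniformly in $l$,

$$\ell_n(\beta+\tau e_l-\tau e_j)-\ell_n(\beta)=\sqrt{nI}\,\tau\{N_l-N_j-(1+o(1))\sqrt{nI}\,\tau\}.$$

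When $N_l>w$, the expression in braces is at least $(\eta/2)\sqrt{2\log(P/d)}-o_P(\sqrt L)$. It is positive with probability tending to one, which proves instability.

Now give $S$ the uniform prior. Fix the data and the output of the rule, and let $\Xi$ be the retained part of $U$. Success requires $S\subseteq\Xi$ and $|\Xi|\le s+d-1$. In that case each unstable $S\subseteq\Xi$ leads, by one exchange, to at least $M-d$ sets that have no smaller likelihood and exactly one element outside $\Xi$. Each such set $S'$ arises from at most $d$ sets $S$, because the removed index lies in $\Xi\setminus S'$.

The posterior probability that $S$ is unstable and the rule succeeds is therefore at most $d/(M-d)$, which tends to zero. Averaging over the data completes the proof. ∎

### A.5 Proof of Theorem 3.3

Work on the events of Lemmas A.1 and 2.1. For $\xi\in\mathcal G$ and $l\notin\xi$,

$$\Pi(\xi\cup\{l\})=\lambda e^{\hat\ell(\xi\cup\{l\})-\hat\ell(\xi)}\Pi(\xi).$$

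Hence the models in $\mathcal G$ for which some addition raises $\hat\ell$ by more than $(\gamma+5)t$ have total mass at most $P\lambda^{-1}e^{-(\gamma+5)t}\le e^{-3t}$.

Take any other $\xi\in\mathcal G$. By (14), a step of length $\sqrt{t/n}$ from $\hat\beta_\xi$ along $e_l$, with the appropriate sign, raises the log-likelihood by at least $\sqrt{t/n}\,|\partial_l\ell_n(\hat\beta_\xi)|-Ct$. Thus every coordinate of $\nabla\ell_n(\hat\beta_\xi)$ is at most $C\sqrt{nt}$ in absolute value. By (13), the same holds for $\nabla\ell_n(\beta)$.

Since $Fv_j=e_j$, (14) gives

$$n(\hat\beta_{\xi,j}-\beta_j)=v_j^\top\{\nabla\ell_n(\beta)-\nabla\ell_n(\hat\beta_\xi)\}+O(n\epsilon^2\|v_j\|).$$

As $\|v_j\|\le|v_j|_1$, we obtain $|\hat\beta_{\xi,j}-\beta_j|\le C|v_j|_1(\sqrt{t/n}+\epsilon^2)$. With a larger constant in (10), this forces $j\in\xi$. Therefore $1-q_j\le2e^{-3t}\le e^{-t}$.

Finally, $\sum_jq_j$ is the posterior mean of $|\xi|$, which is at most $k-1+Ke^{-3t}\le k$. This gives the bound on $|\hat\xi_{\hat q}|$. ∎
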